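\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6.6in, 9in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\newcommand{\St}{\mathcal S}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\title{The Law of Uniform Seniority for Dependent Lives:\\ Affine Mortality and its Exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent The law of uniform seniority states that a group of lives of unequal ages has the same joint survival probabilities as a group of suitable equal ages. It is a conditional form of Ricci's pseudo weak lack-of-memory property, and for independent, identically distributed lives it leads to Makeham's law. We solve it for lives that are conditionally independent given a common random force of mortality $Z$, assumed only to be non-negative and mean-square continuous. The law holds for groups of every size if and only if either $Z$ is a time-homogeneous affine Markov process, or the joint forces of mortality solve a five-parameter family of Riccati equations and satisfy a range condition. Non-affine solutions exist, but only when $Z_0$ is, up to location and scale, a non-degenerate Poisson, binomial, negative binomial or gamma variable. Thus, for deterministic $Z_0$, uniform seniority is equivalent to the affine property. If in addition the paths are continuous, the only solutions are Makeham's law, with its linear limit, and the shifted Cox--Ingersoll--Ross processes. We also show that, for three or more lives with a $C^3$ survival function having negative partial derivatives, the pseudo weak property of the vector and of its marginals forces an Archimedean model with Gompertz or exponential baseline.
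\end{abstract}

\section{Introduction}
The weak lack-of-memory property of Marshall and Olkin (1967) is the functional equation
\[
\bar F(\x+t\one)=\bar F(\x)\,\bar F(t\one),\qquad \x\in[0,\infty)^n,\ t\ge0,
\]
where $\bar F$ is the survival function of $n$ lifetimes and $\one=(1,\dots,1)$. Ricci (2024) studied, for $n=2$, the more general equation
\begin{equation}\label{pw}
\bar F(\x+t\one)=\bar F(\x)\otimes_h\bar F(t\one),\qquad a\otimes_h b=h\big(h^{-1}(a)h^{-1}(b)\big),
\end{equation}
and called it the pseudo weak lack-of-memory property. Related bivariate equations are treated in Marshall and Olkin (2015) and in Mulinacci and Ricci (2025).

Equation (\ref{pw}) says that the ages $\x$ act through a single number: if $\bar F(w\one)=\bar F(\x)$, then $\bar F(\x+t\one)=\bar F((w+t)\one)$ for all $t$. A joint-life annuity is priced conditionally on survival to the entry ages, so in applications one needs only the weaker property that for every $\x$ there is an age $w$ with
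\begin{equation}\label{us}
\frac{\bar F(\x+t\one)}{\bar F(\x)}=\frac{\bar F((w+t)\one)}{\bar F(w\one)},\qquad t\ge0 .
\end{equation}
This is the law of uniform seniority, which goes back to De Morgan (1839) and Makeham (1860). For independent lives with a common force of mortality $z(t)$ its solution is classical: $z'=\alpha+\beta z$, that is, Makeham's law $z(t)=A+Be^{\beta t}$ or its linear limit (see Greville, 1956, for this and for wider forms of the principle). Genest and Kolev (2021) proposed a version of the law for two dependent lives and solved it for a bilinear averaging function. As Ricci (2024) points out, their solutions coincide with those of the strong version of (\ref{pw}).

Here we solve (\ref{us}) for the standard model of stochastic mortality, in which the lives are conditionally independent given a common random force of mortality $Z$. We assume that $Z$ is non-negative and mean-square continuous, and that (\ref{us}) holds for every $n$. Nothing is assumed about how $w$ depends on $\x$ or on $n$. Our main result, Theorem \ref{main}, has the following consequence:
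\begin{quote}
\emph{If $Z_0$ is deterministic, the law of uniform seniority holds if and only if $Z$ is a time-homogeneous affine Markov process.}
\end{quote}
The same equivalence holds for every initial distribution outside the Poisson, binomial, negative binomial and gamma location-scale families. For an arbitrary initial distribution there is exactly one further possibility, in which all joint forces of mortality follow the logistic law of Perks (1932) or one of its limits. An explicit example shows that this possibility produces non-affine solutions.

Affine processes (Duffie et al., 2003; Cuchiero and Teichmann, 2013, for general state spaces) were brought into mortality modelling for their tractability, see Dahl (2004) and Biffis (2005). Our theorem shows that the one-dimensional ones are singled out by the same principle that singles out Makeham's law. The closest characterizations known to us are of two kinds. Filipovi\'c (2001) starts from a Markov short rate and determines when bond prices are exponential-affine in it; here the Markov property, time homogeneity and the exponential-affine form are all conclusions. Conditionally independent and identically distributed lifetimes with the standard lack-of-memory property correspond to L\'evy subordinators, see Mai (2020, Section 4); among the models considered here, that property allows only a constant force of mortality.

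The main difficulty is that the equivalent ages for groups of different sizes are a priori unrelated. We extend (\ref{us}) to non-integer group sizes and show that either all sizes use the same statistic, or a Riccati equation must hold.

Section 2 collects definitions and tools. Section 3 states and proves the main theorem. Section 4 treats continuous paths and gives the non-affine example. Section 5 returns to (\ref{pw}) and solves it for three or more smooth, not necessarily exchangeable, lifetimes whose marginals satisfy it too. Section 6 concludes.

\section{Preliminaries}
\subsection{Stochastic Mortality and Uniform Seniority}
In Sections 2--4, $Z=(Z_t)_{t\ge0}$ is a non-negative, jointly measurable process such that $t\mapsto Z_t$ is continuous in $L^2$. We write $H_t=\int_0^tZ_s\,ds$, and $\F_t$ is the completion of $\sigma(Z_s:s\le t)$. Given $Z$, the lifetimes $X_1,X_2,\dots$ are independent with survival function $e^{-H_t}$, so that
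\[
\bar F_n(\x)=\E\exp\Big(-\sum_{i=1}^nH_{x_i}\Big).
\]
The joint survival probability and the joint force of mortality of a group aged $\x$ are
\[
S(t\mid\x)=\frac{\bar F_n(\x+t\one)}{\bar F_n(\x)},\qquad \mu(\x)=-\sum_{i=1}^n\partial_i\log\bar F_n(\x).
\]
They are related by $-\log S(t\mid\x)=\int_0^t\mu(\x+r\one)\,dr$.

\begin{definition}
The \emph{law of uniform seniority} holds if, for every $n\ge1$ and $\x\in[0,\infty)^n$, there is $w\ge0$ such that $S(t\mid\x)=S(t\mid w\one)$ for all $t\ge0$, where $\one\in\mathbb R^n$.
\end{definition}

\subsection{Affine Processes and Morris Distributions}
\begin{definition}
The process $Z$ is \emph{affine} if there are real functions $a,b$ such that
\begin{equation}\label{aff}
\E\big[e^{-uZ_{t+s}}\mid\F_t\big]=e^{-a(s,u)-b(s,u)Z_t}\quad\text{a.s., for all } s,t,u\ge0 .
\end{equation}
\end{definition}
An affine process is Markov and time-homogeneous. Its initial distribution and its state space are not prescribed.

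A process equal to one deterministic constant at all times is affine and satisfies uniform seniority, so we exclude it from the proofs.

\begin{remark}\label{closed}
Let $\V$ be the space of families of random variables $(a+bZ_t)_{t>0}$ with $a,b\in\mathbb R$. Since $Z$ is not constant, $\V$ has dimension two. Convergence in probability for each $t$ is a Hausdorff vector topology. Therefore, if a sequence in $\V$ converges in this sense, its coefficients converge and its limit belongs to $\V$.
\end{remark}

We say that a random variable is of \emph{Morris type} if it is distributed as $a+bN$, where $b>0$ and $N$ is a non-degenerate Poisson, binomial, negative binomial or gamma variable. Morris (1982) proved that, up to affine maps, there are six kinds of natural exponential families with quadratic variance function. Besides these four, they are the normal and the generalized hyperbolic secant families, which are supported on the whole line. We use his result in the following form.

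\begin{theorem}[Morris, 1982]\label{morris}
Let $Y\ge0$ be non-degenerate. Suppose that the variance of the probability measures proportional to $e^{-vy}\,\mathbb P(Y\in dy)$, $v>0$, is a fixed polynomial of degree at most two in their mean. Then $Y$ is of Morris type.
\end{theorem}

\subsection{Groups as Step Functions}
Let $\St$ be the set of non-negative, right-continuous step functions on $[0,\infty)$ with bounded support. For $f\in\St$ put
\[
Z(f)=\int_0^\infty f(s)Z_s\,ds,\qquad R(f)=-\log\E e^{-Z(f)},\qquad \E_f[Y]=e^{R(f)}\,\E[Ye^{-Z(f)}].
\]
Let $M_f(s)$ and $C_f(s,r)$ be the mean and covariance functions of $Z$ under $\E_f$. They are continuous. For real $n\ge0$ define
\[
\tau_tf=f(\cdot-t)1_{[t,\infty)},\qquad T^n_tf=n1_{[0,t)}+\tau_tf,
\]
so that $T^n_{t+r}=T^n_rT^n_t$. A group $\x\in[0,\infty)^n$ corresponds to $f_\x=\sum_i1_{[0,x_i)}$, and
\[
\bar F_n(\x)=e^{-R(f_\x)},\qquad f_{\x+t\one}=T^n_tf_\x .
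\]

Write $f=\sum_jk_j1_{[0,s_j)}$ with $s_j>0$ and real $k_j$, and introduce the signed measure
\[
\xi^f_n=\sum_jk_j\delta_{s_j}+(n-f(0))\delta_0 .
\]
Then $Z(T^n_tf)=\int H_{s+t}\,\xi^f_n(ds)$. This is a $C^1$ function of $t$ with values in $L^2$. So is $e^{-Z(T^n_tf)}$, because $e^{-y}$ has a bounded continuous derivative on $[0,\infty)$. Define
\begin{equation}\label{mu}
\mu_n(f)=\int M_f\,d\xi^f_n=q(f)+n\,p(f),\qquad p(f)=M_f(0),\quad q(f)=\mu_0(f).
\end{equation}
Replacing $f$ by $T^n_tf$ translates $\xi^f_n$ by $t$. Hence $\frac{d}{dt}R(T^n_tf)=\mu_n(T^n_tf)$, and in particular $\mu(\x)=\mu_n(f_\x)$. The derivative of $\mu_n$ in a direction $\varphi\in\St$ is
\begin{equation}\label{dmu}
\partial_\varphi\mu_n(f)=\int M_f\,d\xi^\varphi_0-\iint\varphi(s)\,C_f(s,r)\,\xi^f_n(dr)\,ds .
\end{equation}

For a partition $\Pi=\{0=s_0<\dots<s_m\}$, let $\St_\Pi$ consist of those $f\in\St$ that are constant on each $[s_{j-1},s_j)$ and vanish from $s_m$ on. We identify $\St_\Pi$ with $[0,\infty)^m$ through the values of $f$.

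Call a function on an orthant \emph{regular} if it is continuous, and real analytic in the interior. A regular function that is not identically zero is non-zero on a dense open set. If $V$ is integrable and $Y_j\ge0$, then $v\mapsto\E[Ve^{-\sum v_jY_j}]$ is regular. Consequently $M_f(s)$, $C_f(s,r)$, $\mu_n(f)$ and $\partial_\varphi\mu_n(f)$ are regular in $(n,f)\in[0,\infty)\times\St_\Pi$, and they remain so when $f$ is replaced by $T^n_tf$ for a fixed $t$. They also depend continuously on the jump points of $f$.

For continuous functions $\eta,\zeta$ on $[0,\infty)$ we write $\eta\parallel\zeta$ if they are linearly dependent, and we put $\langle\varphi,\eta\rangle=\int\varphi\eta\,ds$.

\section{Characterization of Uniform Seniority}
\subsection{The Main Theorem}
\begin{theorem}\label{main}
Let $Z$ be non-negative, jointly measurable and mean-square continuous. The law of uniform seniority holds if and only if at least one of the following conditions is satisfied.
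\begin{enumerate}
\item[\rm(A)] $Z$ is affine.
\item[\rm(P)] There are constants $\kappa,c_0,c_1,d_1,d_2$ such that, for every $n$ and $\x\in[0,\infty)^n$, the function $m(t)=\mu(\x+t\one)$ solves
\begin{equation}\label{ric}
m'=\kappa m^2+(c_0+c_1n)\,m+d_1n+d_2n^2,
\end{equation}
and $\mu(\x)=\mu(w\one)$ for some $w\ge0$.
\end{enumerate}
In case {\rm(A)} the equivalent age can be taken between $\min_ix_i$ and $\max_ix_i$. If the law holds and $Z$ is not affine, then $Z_0$ is of Morris type.
\end{theorem}

The solutions of (\ref{ric}) on $[0,\infty)$ are the Perks curves $(A+Be^{ct})/(1+De^{ct})$ and their limiting forms. We prove sufficiency now. Necessity occupies the next three subsections.

\begin{proposition}\label{suff}
Each of {\rm(A)} and {\rm(P)} implies the law of uniform seniority. Under {\rm(A)} one can take $w\in[\min_ix_i,\max_ix_i]$.
\end{proposition}
\begin{proof}
Under (P), the functions $\mu(\x+t\one)$ and $\mu((w+t)\one)$ solve the same initial value problem, so they coincide.

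Assume (A). By Remark \ref{closed}, the functions $a,b$ in (\ref{aff}) are unique and continuous. We have $b(0,u)=u$ and $b(s,0)=0$. The tower property gives $b(s+r,u)=b(r,b(s,u))$ whenever $b(s,u)\ge0$. Thus two trajectories $s\mapsto b(s,u)$ that meet at a non-negative value coincide afterwards. Comparison with the zero trajectory gives $b\ge0$, and it follows that $b(s,\cdot)$ is non-decreasing.

For $u_0,\dots,u_m\ge0$ and $\delta>0$, iteration of (\ref{aff}) shows that $-\log\E[\exp(-\sum_ju_jZ_{t+j\delta})\mid\F_t]$ is an affine function of $Z_t$ whose coefficients do not depend on $t$. Its slope is $u_0+b(\delta,u_1+b(\delta,u_2+\cdots))$, which is non-decreasing in each $u_j$. Take $u_j=\delta f(j\delta)$ and let $\delta\to0$. By Remark \ref{closed},
\[
\E\big[e^{-Z(\tau_tf)}\mid\F_t\big]=e^{-A(f)-B(f)Z_t},\qquad t\ge0,\ f\in\St,
\]
where $B$ is non-decreasing in $f$ and $w\mapsto B(n1_{[0,w)})$ is continuous. Hence
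\begin{equation}\label{SB}
S(t\mid\x)=\frac{\E\, e^{-nH_t-B(f_\x)Z_t}}{\E\, e^{-B(f_\x)Z_0}} .
\end{equation}
Since $n1_{[0,\min x_i)}\le f_\x\le n1_{[0,\max x_i)}$, some $w$ in the stated interval satisfies $B(n1_{[0,w)})=B(f_\x)$.
\end{proof}

\subsection{A Rank-One Identity}
For the rest of Section 3 we assume the law of uniform seniority. Given $f\in\St$, $t\ge0$ and $g\in\St$ vanishing on $[t,\infty)$, define the continuous function
\[
K_{g,t}f(s)=M_{g+\tau_tf}(t+s)-M_f(s),\qquad s\ge0 .
\]
When $g=n1_{[0,t)}$ we denote it by $K^n_tf$.

\begin{proposition}\label{rank}
For every real $n\ge0$, every $f\in\St$ and all $t,t'\ge0$, we have $K^n_tf\parallel K^n_{t'}f$.
\end{proposition}
\begin{proof}
Take $0=s_0<s_1<\dots<s_m$ and positive integers $k_0,\dots,k_m$. Let $\x$ be the group with $k_j$ lives aged $s_j$, and put $n=\sum_jk_j$ and $f=f_\x$. The map
\[
(s_1,\dots,s_m)\longmapsto\big(-\log S(t\mid\x),\,-\log S(t'\mid\x)\big)
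\]
is $C^1$, and its derivative with respect to $s_j$ is $k_j\big(K^n_tf(s_j),K^n_{t'}f(s_j)\big)$. By uniform seniority its image lies on a $C^1$ curve parametrized by $w$, which is a Lebesgue null set. So the map is nowhere a submersion, and
\begin{equation}\label{det}
K^n_tf(s_i)\,K^n_{t'}f(s_j)-K^n_tf(s_j)\,K^n_{t'}f(s_i)=0,\qquad 1\le i,j\le m .
\end{equation}

Now fix the points $s_j$ and let $k$ vary in $[0,\infty)^{m+1}$, with $n=\sum_jk_j$ and $f=\sum_{j\ge1}k_j1_{[0,s_j)}$. After clearing its positive denominators, the left side of (\ref{det}) becomes a polynomial in functions of the form $\E[V\exp(-\sum_jk_jH_{s_j+r})]$, with $V$ integrable and $r\in\{0,t,t'\}$. It is therefore the Laplace transform $\int e^{-k\cdot y}\rho(dy)$ of a finite signed measure $\rho$ on $[0,\infty)^{m+1}$. This transform vanishes at all positive integer points. The Weierstrass theorem in the variables $e^{-y_j}$ then gives $\rho=0$.

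Thus (\ref{det}) holds whenever the values $v_1,\dots,v_m$ of $f$ satisfy $n>v_1>\dots>v_m>0$. This is an open set of parameters, so by regularity (\ref{det}) holds for all $n\ge0$ and all $f\in\St_\Pi$, where $\Pi=\{s_0,\dots,s_m\}$. Any two positive points can be added to $\Pi$, and the conclusion follows.
\end{proof}

The rank-one identity supplies the differentiability that we have not assumed.

\begin{proposition}\label{diff}
For all $n,s\ge0$ and $f\in\St$, the function $t\mapsto K^n_tf(s)$ is $C^1$. Let $\Gamma_nf(s)$ be its derivative at $t=0$. Then:
\begin{enumerate}
\item[\rm(i)] for fixed $n$ and $f$, all the functions $K^n_tf$ and $\partial_tK^n_tf$, $t\ge0$, are multiples of one continuous function;
\item[\rm(ii)] $\partial_tK^n_tf=(\Gamma_nT^n_tf)(t+\cdot)$;
\item[\rm(iii)] $\langle\varphi,\Gamma_nf\rangle=\partial_\varphi\mu_n(f)$ for $\varphi\in\St$, and $\Gamma_nf=\Gamma_0f-nC_f(0,\cdot)$.
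\end{enumerate}
\end{proposition}
\begin{proof}
By Proposition \ref{rank} we can write $K^n_tf(s)=\chi(t)\eta(s)$ with $\eta$ continuous and not identically zero. For $\varphi\in\St$,
\[
\chi(t)\langle\varphi,\eta\rangle=\E_{T^n_tf}[Z(\tau_t\varphi)]-\E_f[Z(\varphi)] .
\]
The right side is $C^1$ in $t$, and its derivative at $0$ is the right side of (\ref{dmu}). Choosing $\varphi$ with $\langle\varphi,\eta\rangle\neq0$ shows that $\chi$ is $C^1$. This proves (i) and the first part of (iii). The second part follows from (\ref{dmu}), because $\xi^f_n=\xi^f_0+n\delta_0$. Finally, (ii) is obtained by differentiating $K^n_{t+r}f=K^n_tf+(K^n_rT^n_tf)(t+\cdot)$ at $r=0$.
\end{proof}

By (iii), $\Gamma_nf$ is the gradient of $\mu_n$ at $f$. The proof now splits according to whether
\begin{equation}\label{align}
\Gamma_0f\parallel C_f(0,\cdot)\quad\text{for every }f\in\St .
\end{equation}
This condition means that the gradients for different group sizes are parallel. It is automatic when $Z_0$ is deterministic, since then $C_f(0,\cdot)=0$.

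\subsection{The Affine Case}
\begin{proposition}\label{allg}
If {\rm(\ref{align})} holds, then $K_{g,t}f\parallel K_{g',t'}f$ for every $f\in\St$ and all admissible pairs $(g,t)$ and $(g',t')$.
\end{proposition}
\begin{proof}
By continuity we may assume that $t$, $t'$ and all jump points are multiples of $\delta=1/N$. The integer $N$ may be replaced by any of its multiples. Let $f\in\St_\Pi$ with $\Pi=\{0,\delta,\dots,m\delta\}$, and let $t=r\delta$. Then $g+\tau_tf=f_r$, where $f_0=f$, $f_j=T^{n_j}_\delta f_{j-1}$, and $n_r,\dots,n_1$ are the successive values of $g$. Telescoping gives
\begin{equation}\label{tel}
K_{g,t}f=\sum_{j=1}^r\big(K^{n_j}_\delta f_{j-1}\big)\big((j-1)\delta+\cdot\big).
\end{equation}
If $\Gamma_n$ vanishes on $\St$ for all $n$, then (\ref{tel}) is zero by Proposition \ref{diff}(ii), and we are done.

Otherwise $\Gamma_n\tilde f\ne0$ for some $n$ and $\tilde f$. By Proposition \ref{diff}(ii), $\Gamma_nT^n_\varepsilon\tilde f\neq0$ for small $\varepsilon>0$, and $T^n_\varepsilon\tilde f$ has the value $n$ at zero. Moving its jump points slightly, we obtain $f^*\in\St$ with rational jump points such that $\Gamma_{f^*(0)}f^*\ne0$. Enlarge $N$ and $m$ so that $f^*\in\St_\Pi$.

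Regard $(f,n_1,\dots,n_r)$ as a parameter in an orthant, and consider the functions
\[
\eta=\Gamma_{f(0)}f,\qquad \Gamma_{n_j}f_{j-1},\qquad \Gamma_{n_j}f_j\qquad(1\le j\le r).
\]
Each of them equals $\Gamma_{f^*(0)}f^*$ for some value of the parameter, and its integral against any $\varphi\in\St$ is regular. Hence all of them are non-zero on a dense open set of parameters. Fix a parameter in this set.

We show by induction on $j$ that $(\Gamma_nf_j)(j\delta+\cdot)$ is a multiple of $\eta$ for every $n$. For $j=0$ this follows from (\ref{align}). For $j\ge1$, condition (\ref{align}) shows that $\Gamma_nf_j$ is a multiple of $\Gamma_{n_j}f_j$. By Proposition \ref{diff}(i) and (ii), both $(\Gamma_{n_j}f_j)(\delta+\cdot)$ and $K^{n_j}_\delta f_{j-1}$ are multiples of $\Gamma_{n_j}f_{j-1}$. Shifting by $(j-1)\delta$ completes the induction, and also shows that every term of (\ref{tel}) is a multiple of $\eta$.

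Thus $K_{g,t}f\parallel\Gamma_{f(0)}f$ on a dense set of parameters. Integrating against pairs of step functions and using continuity, we obtain this relation for all parameters. The same applies to $(g',t')$. So the conclusion holds for the dense set of $f\in\St_\Pi$ with $\Gamma_{f(0)}f\ne0$, and by continuity for every $f$.
\end{proof}

\begin{proposition}\label{caseA}
If {\rm(\ref{align})} holds, then $Z$ is affine.
\end{proposition}
\begin{proof}
For $t>0$, the variables $e^{-Z(g)}$, with $g\in\St$ vanishing on $[t,\infty)$, form a multiplicative class. By mean-square continuity they generate $\F_t$ up to null sets. So an integrable variable orthogonal to all of them has zero conditional expectation given $\F_t$. In particular, since $Z$ is not constant, there is a pair $(g_0,t_0)$ with $\E_{g_0}Z_{t_0}\neq\E Z_0$.

Fix $f\in\St$ and put $Y_t=Z(\tau_tf)$. The regular function $r\mapsto K_{g_0,t_0}(rf)(0)$ is non-zero at $r=0$, hence on a dense set $D\subset[0,\infty)$. For $r\in D$ let
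\[
\eta_r=\frac{K_{g_0,t_0}(rf)}{K_{g_0,t_0}(rf)(0)} .
\]
Proposition \ref{allg} gives $K_{g,t}(rf)=K_{g,t}(rf)(0)\,\eta_r$ for all $(g,t)$. Integrating this identity against $f$, we get
\[
\E_{g+r\tau_tf}\big[Y_t-a_r-b_rZ_t\big]=0,\qquad b_r=\langle f,\eta_r\rangle,\quad a_r=\E_{rf}[Y_0-b_rZ_0].
\]
The constants $a_r,b_r$ depend neither on $g$ nor on $t$. Therefore
\[
\E\big[Y_te^{-rY_t}\mid\F_t\big]=(a_r+b_rZ_t)\,\E\big[e^{-rY_t}\mid\F_t\big],\qquad t>0,\ r\in D.
\]

Using a regular conditional distribution of $Y_t$, define $\Lambda_t(r)=-\log\E[e^{-rY_t}\mid\F_t]$. Almost surely this is a $C^1$ function of $r\ge0$ with $\Lambda_t(0)=0$. We have shown that $(\Lambda_t'(r))_{t>0}\in\V$ for $r\in D$. By Remark \ref{closed} the same holds for every $r\ge0$, and Riemann sums give $(\Lambda_t(1))_{t>0}\in\V$.

Take $f=(u/\varepsilon)1_{[s,s+\varepsilon)}$ and let $\varepsilon\to0$. Then $Y_t\to uZ_{t+s}$ in $L^2$, and Remark \ref{closed} yields (\ref{aff}) for $t>0$. Both sides of (\ref{aff}) are bounded by one, so conditioning on $\F_0$ and letting $t\to0$ gives the case $t=0$.
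\end{proof}

\subsection{The Perks Case}
The central step below differentiates a relation between functions of the linear forms $q+np$. This device is familiar from the proof of the Darmois--Skitovich theorem (see Kagan et al., 1973). Quadratic variance functions arise from a related compatibility condition in Bar-Lev et al. (1994).

\begin{proposition}\label{caseP}
If {\rm(\ref{align})} fails, then {\rm(P)} holds and $Z_0$ is of Morris type.
\end{proposition}
\begin{proof}
Choose $f^*$ such that $\Gamma_0f^*$ and $C_{f^*}(0,\cdot)$ are linearly independent. Then $Z_0$ is non-degenerate and $\Gamma_nf^*\ne0$ for every $n$. Up to sign, these two functions are the gradients of $q$ and $p$. So there is a partition $\Pi^*$, with $f^*\in\St_{\Pi^*}$, such that the differentials of $p$ and $q$ on $\St_{\Pi^*}$ are independent at $f^*$. Let $\Pi$ be any partition containing $\Pi^*$.

\emph{Step 1: the derivative of the joint force.} We have $\mu_n(T^n_tf)-\mu_n(f)=\int K^n_tf\,d\xi^f_n$. Hence $t\mapsto\mu_n(T^n_tf)$ is $C^1$ with derivative $\nu_n(T^n_tf)$, where $\nu_n(f)=\int\Gamma_nf\,d\xi^f_n$. By Proposition \ref{diff}(iii), $\nu_n$ is a polynomial in $n$:
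\begin{equation}\label{nu}
\nu_n=N_0+nN_1+n^2N_2,\qquad N_2(f)=-C_f(0,0).
\end{equation}
Since $K^n_tf\parallel\Gamma_nf$, for all $t\geq0$ and $\varphi\in\St$ we have
\begin{equation}\label{star}
\nu_n(f)\,\langle\varphi,K^n_tf\rangle=\partial_\varphi\mu_n(f)\,\big[\mu_n(T^n_tf)-\mu_n(f)\big].
\end{equation}
All factors other than $\nu_n$ are regular on $\St_\Pi$. For suitable $t$ and $\varphi$, the factor $\langle\varphi,K^n_tf\rangle$ is non-zero at $f^*$. Applying this with $n=0,1,2$, we see that $N_0,N_1,N_2$ are analytic on a dense open subset of the interior of $\St_\Pi$. Inside this subset choose a coordinate box $O$ having $p$ and $q$ as its first two coordinates.

\emph{Step 2: the equation on $O$.} On $O$ we have $\Gamma_nf\neq0$. By Proposition \ref{diff}, the gradient of $f\mapsto\mu_n(T^n_tf)$ is $\partial_tK^n_tf$, which is a multiple of $\Gamma_nf$. So $\mu_n\circ T^n_t$ is constant along every smooth curve in $O$ along which $\mu_n=q+np$ is constant. The same is then true of $\nu_n=\lim_{t\to0}(\mu_n\circ T^n_t-\mu_n)/t$. Therefore $\nu_n$ depends only on $(p,q)$, and $(\partial_p-n\partial_q)\nu_n=0$ for all $n\geq0$. Comparing powers of $n$ gives
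\[
\partial_pN_0=0,\qquad \partial_pN_1=\partial_qN_0,\qquad \partial_pN_2=\partial_qN_1,\qquad \partial_qN_2=0 .
\]
Thus $N_0=N_0(q)$ and $N_2=N_2(p)$, and $N_0''(q)=\partial_p\partial_qN_1=N_2''(p)$ is a constant $2\kappa$. Integration gives
\[
N_0=\kappa q^2+c_0q+d_0,\qquad N_1=2\kappa pq+c_0p+c_1q+d_1,\qquad N_2=\kappa p^2+c_1p+d_2 .
\]
Equivalently, on $O$,
\begin{equation}\label{Phi}
\nu_n=\Phi_n(\mu_n),\qquad \Phi_n(y)=\kappa y^2+(c_0+c_1n)y+d_0+d_1n+d_2n^2 .
\end{equation}

\emph{Step 3: the equation on $\St$.} Substitute $\Phi_n(\mu_n)$ for $\nu_n$ in (\ref{star}). The resulting identity between regular functions holds on $O$, hence on $\St_\Pi$. Comparing it with (\ref{star}), we find that (\ref{Phi}) holds at every $f\in\St_\Pi$ with $\Gamma_nf\ne0$. Near $f^*$ in $\St_{\Pi^*}$ we have $\Gamma_nf\neq0$, and $\mu_n$ takes infinitely many values there. So $\Phi_n$ does not depend on $\Pi$, and (\ref{Phi}) holds at every $f\in\St$ with $\Gamma_nf\ne0$.

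To remove this restriction, fix $n$. By Proposition \ref{diff}(ii) there is $\delta>0$, independent of $\Pi$, such that $\Gamma_nT^n_tf^*\neq0$ for $t\le\delta$. By regularity and Baire's theorem, for a dense set of $f\in\St_\Pi$ we have $\Gamma_nT^n_tf\ne0$ at all rational $t\le\delta$. For such $f$, the $C^1$ function $m(t)=\mu_n(T^n_tf)$ satisfies $m'=\Phi_n(m)$ at these rational times. Hence
\[
\mu_n(T^n_tf)-\mu_n(f)=\int_0^t\Phi_n\big(\mu_n(T^n_rf)\big)\,dr,\qquad t\le\delta .
\]
By continuity this holds for all $f\in\St_\Pi$, and so for all $f\in\St$. Differentiating at $t=0$ proves (\ref{Phi}) on all of $\St$.

\emph{Step 4: conclusion.} Taking $n=0$ and $f=0$ gives $d_0=0$. Taking $f=T^n_tf_\x$ gives (\ref{ric}). The range condition in (P) follows by differentiating $S(t\mid\x)=S(t\mid w\one)$ at $t=0$.

The coefficient of $n^2$ in (\ref{Phi}), together with (\ref{nu}), gives
\[
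C_f(0,0)=-\kappa M_f(0)^2-c_1M_f(0)-d_2,\qquad f\in\St .
\]
Take $f=(v/\varepsilon)1_{[0,\varepsilon)}$ and let $\varepsilon\to0$, so that $Z(f)\to vZ_0$ in $L^2$. The limiting identity is the hypothesis of Theorem \ref{morris} for $Z_0$.
\end{proof}

Propositions \ref{suff}, \ref{caseA} and \ref{caseP} together prove Theorem \ref{main}.

\begin{remark}
Apart from the range condition in (P), the necessity proof uses only that the sets $\{(S(t\mid\x),S(t'\mid\x)):\x\in[0,\infty)^n\}$ have empty interior. So if $Z$ is not affine and $Z_0$ is not of Morris type, then for some $n$ the curves $S(\cdot\mid\x)$ lie in no $C^1$ one-parameter family at all. In particular, groups cannot be replaced by single lives either.
\end{remark}

\section{Examples and Specific Cases}
\subsection{Continuous Mortality}
\begin{corollary}\label{cir}
In the setting of Theorem \ref{main}, suppose that $Z$ has continuous paths and that $Z_0$ is not of Morris type; for instance, $Z_0$ may be deterministic. The law of uniform seniority holds if and only if one of the following is true:
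\begin{enumerate}
\item[\rm(a)] $dZ_t=(\alpha+\beta Z_t)\,dt$ for some constants $\alpha,\beta$;
\item[\rm(b)] $Z=\ell+Y$, where $\ell\ge0$ and $Y\ge0$ is a weak solution of the equation of Cox et al. (1985),
\[
dY_t=(\alpha+\beta Y_t)\,dt+\sigma\sqrt{Y_t}\,dW_t,\qquad \alpha\ge0,\ \beta\in\mathbb R,\ \sigma>0 .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For any non-negative solution of the equation in (b), whatever the sign of $\alpha$, It\^o's formula gives
\begin{equation}\label{cirL}
\E[e^{-uY_{t+s}}\mid\F_t]=(1+k_su)^{-2\alpha/\sigma^2}\exp\Big(-\frac{ue^{\beta s}Y_t}{1+k_su}\Big),\qquad k_s=\frac{\sigma^2}2\int_0^se^{\beta r}dr .
\end{equation}
So the processes in (b) are affine, and so clearly are those in (a). Both satisfy the law by Theorem \ref{main}.

Conversely, suppose that the law holds, so that $Z$ is affine. If a non-zero polynomial of degree at most two vanishes at $Z_t$ for all $t$, the paths are constant and (a) holds. Otherwise we use the moment argument for polynomial processes (Cuchiero et al., 2012).

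Differentiate the logarithm of (\ref{aff}) twice at $u=0$. By Remark \ref{closed}, the conditional mean and variance of $Z_{t+s}$ are affine in $Z_t$, with coefficients independent of $t$. Thus $\E[\pi(Z_{t+s})\mid\F_t]=(P_s\pi)(Z_t)$ defines a continuous semigroup $P_s=e^{s\mathcal A}$ on the polynomials $\pi$ of degree at most two, and $\pi(Z_t)-\int_0^t\mathcal A\pi(Z_r)\,dr$ is a martingale. Write $\mathcal Az=\alpha+\beta z$ and $\gamma(z)=\mathcal Az^2-2z\mathcal Az$. The polynomial $\gamma$ is the derivative at $s=0$ of the conditional variance, so it has degree at most one. Since the paths are continuous, $\gamma(Z_t)\geq0$ and $Z$ is a weak solution of
\[
dZ_t=(\alpha+\beta Z_t)\,dt+\sqrt{\gamma(Z_t)}\,dW_t .
\]

If $\gamma=0$ we obtain (a). If $\gamma$ were a positive constant, $Z_t$ would be conditionally Gaussian, contradicting $Z\ge0$. In the remaining case $\gamma(z)=\pm\sigma^2(z-\ell)$, and $Y=\pm(Z-\ell)\ge0$ solves the equation in (b) with some new real $\alpha$. The left side of (\ref{cirL}) is bounded as $u\to\infty$, so $\alpha\ge0$. Then (\ref{cirL}) describes a Poisson mixture of gamma laws. As $Y$ is not identically zero, $Y_t$ has support $[0,\infty)$ for $t>0$. The condition $Z\ge0$ now forces the plus sign and $\ell\ge0$.
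\end{proof}

\begin{example}
In case (b), the function $B_k(t)=B(k1_{[0,t)})$ solves $B_k'=k+\beta B_k-\sigma^2B_k^2/2$ with $B_k(0)=0$, so
\[
B_k(t)=\frac{2k(e^{\gamma_kt}-1)}{(\gamma_k-\beta)(e^{\gamma_kt}-1)+2\gamma_k},\qquad\gamma_k=\sqrt{\beta^2+2k\sigma^2}.
\]
By (\ref{SB}), two lives aged $x\le y$ can be replaced by two lives aged
\[
w=x+B_2^{-1}\big(B_1(y-x)\big).
\]
This age does not depend on $\alpha$, on $\ell$ or on the initial distribution. For $\beta>0$ and $\sigma\to0$ we recover Makeham's rule $2e^{\beta w}=e^{\beta x}+e^{\beta y}$. For $\sigma>0$, in contrast, the addition to the younger age stays bounded as $y-x\to\infty$, because $B_1(\infty)<B_2(\infty)$.
\end{example}

\subsection{A Non-Affine Solution}
The next example shows that (P) cannot be removed from Theorem \ref{main}.

\begin{example}
Let $Z$ be the Markov chain on $\{0,1,2\}$ with generator and initial distribution
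\[
Q=\begin{pmatrix}-2&1&1\\ 3/2&-3&3/2\\ 1&1&-2\end{pmatrix},\qquad \mathbb P(Z_0=0)=\mathbb P(Z_0=2)=\tfrac12 .
\]

\emph{The chain is not affine.} All three states have positive probability at positive times. So (\ref{aff}) would imply $v_1^2=v_0v_2$ for $v=e^{sQ}(1,r,r^2)^{\top}$ and $r=e^{-u}$. Taking logarithmic derivatives at $s=0$ would give $3(r+r^{-1}-2)=r+r^{-1}+r^2+r^{-2}-4$, which fails for small $r$.

\emph{The law of uniform seniority holds.} The case $n=1$ is trivial, so fix $n\ge2$. Put
\[
y_z(f)=\E\Big[\exp\Big(-\int f(s)(Z_s-1)\,ds\Big)\,\Big|\,Z_0=z\Big],
\]
where the expectation refers to the chain started at $z$. Define
\[
L=\frac{y_0+y_2}2,\qquad D=\frac{y_0-y_2}2,\qquad J=nD-L+y_1 .
\]
Along $t\mapsto T^k_tf$ we have $y'=(Q-k\,\mathrm{diag}(-1,0,1))\,y$, that is,
\begin{equation}\label{sys}
L'=J-(n-k)D,\qquad D'=-3D+kL,\qquad J'=-4J+(n-k)D+nkL .
\end{equation}
For $k=n$, the ratio $\rho=J/L=L'/L$ solves $\rho'=n^2-4\rho-\rho^2$, and $\mu(\x)=n-\rho(f_\x)$. This gives (\ref{ric}) in the form $m'=m^2-(4+2n)m+4n$. On the diagonal $\x=w\one$, the ratio $\rho$ takes every value in $[0,\theta)$, where $\theta=\sqrt{n^2+4}-2$. It remains to show that $0\le\rho(f_\x)<\theta$ for every $\x$.

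The function $f_\x$ is reached from $f=0$, where $L=1$ and $D=J=0$, by finitely many maps $T^k_t$ with $0\le k\le n$. Along the way $L>0$, so (\ref{sys}) gives $D\ge0$ and then $J\ge0$. Also $D<L$, because $y_2>0$. For $I=\theta L-J$, the relation $\theta(\theta+4)=n^2$ gives
\[
I'=-(\theta+4)I+(n-k)\big(nL-(\theta+1)D\big).
\]
Since $\theta+1\le n$ for $n\ge2$, the last term is non-negative. Hence $I$ stays positive, as required.
\end{example}

\section{Pseudo Weak Lack-of-Memory for Three or More Lives}
We now leave the conditionally independent setting and return to the stronger property (\ref{pw}), where the generator $h$ is an increasing bijection of $[0,1]$. For smooth distributions, three lives already force the Gompertz form. The conclusion is analogous to the characterization of translative quasi-arithmetic means in Nagumo (1930), but the additive structure is not assumed here.

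\begin{theorem}\label{finite}
Let $d\ge3$, and let $\bar F$ be the survival function of $d$ positive, finite lifetimes. Assume that $\bar F$ is $C^3$ on $[0,\infty)^d$ and that $\partial_i\bar F<0$ there for every $i$. The following are equivalent:
\begin{enumerate}
\item[\rm(i)] $\bar F$ and its $(d-1)$-dimensional marginals satisfy {\rm(\ref{pw})}, each with its own generator;
\item[\rm(ii)] for some $c\ge0$, some $b_1,\dots,b_d>0$ and some decreasing bijection $\psi:[0,\infty)\to(0,1]$,
\[
\bar F(\x)=\psi\big(U^*(\x)\big),\qquad U^*(\x)=\sum_{i=1}^db_i\int_0^{x_i}e^{cs}\,ds .
\]
\end{enumerate}
In this case all marginals satisfy {\rm(\ref{pw})}.
\end{theorem}
\begin{proof}
For a non-empty $I\subset\{1,\dots,d\}$, let $\one_I$ be its indicator vector and let $E_I=\{\x:x_j=0\text{ for }j\notin I\}$.

Assume (ii). On $E_I$ we have $U^*(\x+t\one_I)=e^{ct}U^*(\x)+U^*(t\one_I)$. So $\bar F(\x)=\bar F(w\one_I)$ implies $\bar F(\x+t\one_I)=\bar F((w+t)\one_I)$. This is (\ref{pw}) for the marginal indexed by $I$, with $h(e^{-t})=\bar F(t\one_I)$.

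Assume (i), and let $|I|\ge d-1$. By (\ref{pw}), the sum $\sum_{i\in I}\partial_i\bar F$ is a function of $\bar F$ on $E_I$. This function is $C^2$, because $\bar F$ is a $C^3$ diffeomorphism from each coordinate half-axis onto $(0,1]$. Subtracting two of these relations gives
\[
\partial_j\bar F=W_j(\bar F)\quad\text{on }\{x_j=0\},
\]
with $W_j<0$ of class $C^2$. For $i\ne j$, evaluate $\partial_i\partial_j\bar F$ on a third coordinate axis. We obtain $W_j'W_i=W_i'W_j$ on $(0,1]$, so $W_j=b_jW_1$ with constants $b_j>0$.

Define $\psi^{-1}(v)=\int_v^1dy/|W_1(y)|$, a $C^3$ diffeomorphism of $(0,1]$ onto some interval $[0,u^*)$. The $C^3$ function $U=\psi^{-1}(\bar F)$ satisfies, for some $\Psi\in C^2$,
\begin{equation}\label{U}
\partial_jU=b_j\ \text{ on }\{x_j=0\},\qquad \sum_{i=1}^d\partial_iU=\Psi(U)\ \text{ on }[0,\infty)^d .
\end{equation}
Apply $\partial_1\partial_2$ to the second equation and restrict to $\{x_1=x_2=0\}$. By the first equation, $\partial_1\partial_2U$ and all the derivatives $\partial_1\partial_2\partial_iU$ vanish there. Hence $b_1b_2\Psi''(U)=0$ on this set, on which $U$ takes every value in $[0,u^*)$. Evaluating (\ref{U}) at the origin then gives $\Psi(u)=cu+\sum_ib_i$ for some real $c$.

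The function $U^*$ also solves (\ref{U}). So $\Delta=U-U^*$ satisfies $\sum_{i\in I}\partial_i\Delta=c\Delta$ on every $E_I$, and $\Delta(0)=0$. Moving backwards along $\one_I$ leads from $E_I$ to a face of lower dimension, so induction on $|I|$ gives $\Delta=0$.

If $c<0$, the first axis gives $u^*=b_1/|c|$, whereas $\sup U=\sum_ib_i/|c|>u^*$. This is impossible. Thus $c\ge0$ and $u^*=\infty$.
\end{proof}

\begin{remark}
Theorem \ref{finite} fails for $d=2$. Let $\ell(u,v)=u+v+\sqrt{u^2+v^2}$ and $\bar F(x,y)=\exp\{\ell(1,1)-\ell(e^x,e^y)\}$. This is a smooth survival function, since $\ell_u,\ell_v>0$ and $\ell_{uv}<0$. It satisfies (\ref{pw}) because $\ell$ is homogeneous. However, $\partial_1\bar F/\partial_2\bar F=e^{x-y}\ell_u/\ell_v$, and $\ell_u/\ell_v$ is non-constant with values in $[1/2,2]$. So $\bar F$ is not of the form (ii).
\end{remark}

\section{Conclusions}
For independent lives, uniform seniority says that the force of mortality solves an affine differential equation. For lives sharing a mean-square continuous random force of mortality whose initial value is not of Morris type, it says that this force is an affine Markov process. For initial values of Morris type the only other possibility is the Perks condition (P), and non-affine solutions do occur. The unconditional form of the law, namely the pseudo weak lack-of-memory property, is rigid already for three smooth lifetimes when it is imposed on the marginals as well.

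Two questions remain open. The non-affine solutions are characterized here by differential equations, and we have no probabilistic construction of all of them. Also, Theorem \ref{main} assumes that a force of mortality exists, so it does not cover common shocks that cause simultaneous deaths.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Bar-Lev, S.K., Bshouty, D., Enis, P., Letac, G., Lu, I. and Richards, D. (1994). The diagonal multivariate natural exponential families and their classification. \emph{J. Theoret. Probab.} 7, 883--929.
\item Biffis, E. (2005). Affine processes for dynamic mortality and actuarial valuations. \emph{Insurance Math. Econom.} 37, 443--468.
\item Cox, J.C., Ingersoll, J.E. and Ross, S.A. (1985). A theory of the term structure of interest rates. \emph{Econometrica} 53, 385--407.
\item Cuchiero, C., Keller-Ressel, M. and Teichmann, J. (2012). Polynomial processes and their applications to mathematical finance. \emph{Finance Stoch.} 16, 711--740.
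\item Cuchiero, C. and Teichmann, J. (2013). Path properties and regularity of affine processes on general state spaces. \emph{S\'eminaire de Probabilit\'es XLV}, 201--244.
\item Dahl, M. (2004). Stochastic mortality in life insurance: market reserves and mortality-linked insurance contracts. \emph{Insurance Math. Econom.} 35, 113--136.
\item De Morgan, A. (1839). On the rule for finding the value of an annuity on three lives. \emph{Philosophical Magazine} 15, 337--339.
\item Duffie, D., Filipovi\'c, D. and Schachermayer, W. (2003). Affine processes and applications in finance. \emph{Ann. Appl. Probab.} 13, 984--1053.
\item Filipovi\'c, D. (2001). A general characterization of one factor affine term structure models. \emph{Finance Stoch.} 5, 389--412.
\item Genest, C. and Kolev, N. (2021). A law of uniform seniority for dependent lives. \emph{Scand. Actuar. J.} 2021(8), 726--743.
\item Greville, T.N.E. (1956). Laws of mortality which satisfy a uniform seniority principle. \emph{J. Inst. Actuaries} 82, 114--122.
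\item Kagan, A.M., Linnik, Yu.V. and Rao, C.R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.
\item Mai, J.-F. (2020). The infinite extendibility problem for exchangeable real-valued random vectors. \emph{Probab. Surv.} 17, 677--753.
\item Makeham, W.M. (1860). On the law of mortality and the construction of annuity tables. \emph{Assurance Magazine} 8, 301--310.
\item Marshall, A.W. and Olkin, I. (1967). A multivariate exponential distribution. \emph{J. Amer. Statist. Assoc.} 62, 30--44.
\item Marshall, A.W. and Olkin, I. (2015). A bivariate Gompertz--Makeham life distribution. \emph{J. Multivariate Anal.} 139, 219--226.
\item Morris, C.N. (1982). Natural exponential families with quadratic variance functions. \emph{Ann. Statist.} 10, 65--80.
\item Mulinacci, S. and Ricci, M. (2025). Kaminsky type functional equations and bivariate residual lifetimes distributions. arXiv:2508.05079.
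\item Nagumo, M. (1930). \"Uber eine Klasse der Mittelwerte. \emph{Japan. J. Math.} 7, 71--79.
\item Perks, W. (1932). On some experiments in the graduation of mortality statistics. \emph{J. Inst. Actuaries} 63, 12--57.
\item Ricci, M. (2024). A generalization of bivariate lack-of-memory properties. arXiv:2401.11457.
\end{list}
\end{document}
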